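# Trading Width for Iterations in the GNN Simulation of LTL_f Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) can check whether a finite trace satisfies an LTL_f formula. Luo et al. (2022) do this with $L$ features and $L$ iterations per state, where $L$ is the number of sub-formulae. We show that the same update rule needs far less once features may feed back into one another. For every $d\le n$, a formula of size $n$ can be simulated exactly, on traces of all lengths, with $O(d)$ hidden features and $O(n/d+\log n)$ iterations. For $d\le n/\log n$, this is worst-case optimal up to a constant factor if the number of propositions is unrestricted, and up to a polylogarithmic factor with two propositions.

Over a fixed set of propositions, weights from a fixed finite set give $O(\sqrt n)$ features with $O(\sqrt n)$ iterations. They also give $O(\sqrt{L\log L})$ features with $O(L/\log L)$ iterations. For such weights and subexponentially many iterations, both widths are worst-case optimal. Our features carry many bits each, which we prove to be unavoidable.

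## Introduction

We study how large a GNN must be in order to evaluate a formula of *linear temporal logic on finite traces* (LTL_f). The question arises when formulae are learned by training a network, because the width and the number of iterations are chosen before the target is known.

Luo et al. (2022, Theorem 1) proved that a simple homogeneous GNN can simulate any LTL_f formula. With $L$ sub-formulae, their network has $L$ features and is iterated $L$ times at each state. It therefore uses $L\times L$ matrices and evaluates $L^2$ activations per state.

It is not obvious that both quantities can be reduced. A formula may need about $L$ bits of memory and may change all of them at every state. A narrow network must pack many bits into each feature, and unpacking them takes iterations.

In this paper, we treat the features as stacks and divide the formula among many stack processors that work in parallel. For a formula of size $n$, the product of width and iterations falls to $O(n)$ at every width from a constant up to $n/\log n$. A second construction exploits shared sub-formulae. Over a fixed set of propositions and with bounded weights, it makes both the width and the number of iterations sublinear in $L$ for every formula. We complement the constructions with lower bounds on width, iterations, weight length and feature precision.

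These results concern what a network can represent. We make no claim that training finds the weights we construct.

## Preliminaries

**Notation.** Logarithms are to base 2. We write $\sigma(z)=\min(\max(0,z),1)$ and apply it to vectors coordinatewise.

**Linear temporal logic.** Formulae over a finite set $\mathbb P$ of propositions are built from $\top$, $\bot$ and $p\in\mathbb P$ using $\neg,\wedge,\mathsf X,\mathsf U$. Disjunction is the usual abbreviation. The *size* $n$ of a formula counts the nodes of its syntax tree, and $L\le n$ counts its distinct sub-formulae. We assume $L\ge4$ to avoid degenerate logarithms.

A trace is a sequence $\pi=s_0,\dots,s_\ell$ of subsets of $\mathbb P$. At a given position, let $v_\psi$ be the truth value of $\psi$. Let $v'_\psi$ be its value at the next position, or $0$ if there is none. The Boolean connectives have their usual meaning, and

$$v_{\mathsf X\psi}=v'_\psi,\qquad v_{\psi\mathsf U\chi}=v_\chi\vee(v_\psi\wedge v'_{\psi\mathsf U\chi}).\tag{1}$$

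We write $\pi\models\phi$ if $v_\phi=1$ at position $0$.

**Graph neural networks.** We use the trace classifier of Luo et al. (2022), with free parameters.

**Definition 1.** A *classifier* of *width* $d$ with $T$ *iterations* is given by matrices $\mathbf C,\mathbf A$ and a vector $\mathbf b$ of dimension $|\mathbb P|+d$. For $i=\ell,\dots,0$ it computes

$$\mathbf x_i^{(t)}=\sigma\big(\mathbf C\mathbf x_i^{(t-1)}+\mathbf A\mathbf x_{i+1}^{(T)}+\mathbf b\big),\qquad 1\le t\le T,$$

where $\mathbf x_{\ell+1}^{(T)}=\mathbf 0$. The first $|\mathbb P|$ coordinates start as the indicator vector of $s_i$ and are copied unchanged by each iteration. The other $d$ coordinates, the *hidden features*, start at $0$. The *output* is the last coordinate of $\mathbf x_0^{(T)}$.

The classifier *simulates* $\phi$ if, for every trace $\pi$, the output is $1$ exactly when $\pi\models\phi$. It has *weight length* $w\ge1$ if every parameter has the form $a/2^w$ with $a\in\mathbb Z$ and $|a|\le4^w$.

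In these terms, Luo et al. obtain $d\le L$, $T=L$ and $w=1$. As in their construction, the classifiers we build output $0$ on all rejected traces.

## Related Work

**Translating logic to networks.** Barceló et al. (2020) assign one feature to each sub-formula of graded modal logic, and the survey of Kuusisto and Lutz (2026) presents the same scheme. Alsmann, Noori, and Lange (2026) use one hidden dimension per sub-formula to translate past LTL_f into state space models. Wan et al. (2024) give an encoding whose parameters correspond one-to-one to LTL_f formulae, with the aim of interpretability. Damera et al. (2026) bound the state dimension of ternary temporal monitors from below, by the counting principle that also gives our Theorem 3(d). We know of no earlier tight trade-off between width and iterations for LTL_f.

**Small recurrent networks.** Siegelmann and Sontag (1994; 1995) encode stacks in real numbers and store circuit descriptions in weights. We use both ideas. Their methods already give constant width with polynomially many iterations. Our contribution is the linear iteration bound and its division by the width.

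An automaton with $m$ states can be implemented with $O(\sqrt m)$ threshold neurons (Horne and Hush 1993; Indyk 1995), but for LTL_f the number $m$ can be exponential in $L$. Adler and Shavit (2024) compute $m$ pairwise conjunctions with $O(\sqrt m\log m)$ neurons when only a constant number of inputs are true. We need no such sparsity. The second half of Theorem 3(c) uses the same count of permutations as their lower bound.

**Circuit evaluation.** We use tree contraction (Miller and Reif 1985), fan-out reduction (Hoover, Klawe, and Pippenger 1984) and permutation networks (Beneš 1965; Stone 1971). Lemma 4 adapts the divide-and-conquer approach to evaluating circuits without random access (Pippenger 1977). Our lower bounds use the rectangle measure of Chattopadhyay, Lovett, and Vinyals (2019) and the layerwise counting of Bartlett, Maiorov, and Meir (1998).

## Relationship between Width and Iterations

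We first state the trade-off in terms of formula size.

**Theorem 1.** *Let $\phi$ have size $n$, and let $1\le d\le n$. Then $\phi$ is simulated by a classifier of width $O(d)$ with $O(n/d+\log n)$ iterations, where the constants are absolute. For fixed $\mathbb P$, with constants depending on $\mathbb P$, the weight length can also be made $O(1+n/d^2)$.*

Sharing can make $L$ much smaller than $n$. To handle this case, we measure how long a chain of dependencies within one state can be.

**Definition 2.** Set $\mathrm{dep}(\psi)=1$ if $\psi$ is a proposition, a constant, or of the form $\mathsf X\chi$. Otherwise $\mathrm{dep}(\psi)$ is one more than the largest $\mathrm{dep}$ of an operand. The *local depth* $h$ of $\phi$ is the largest $\mathrm{dep}$ of a sub-formula.

**Example 1.** The formula $\mathsf X^m p$ has $n=L=m+1$ and $h=1$.

**Theorem 2.** *Let $\phi$ have $L$ sub-formulae and local depth $h$, and let $1\le d\le L$. Then $\phi$ is simulated by classifiers of width $O(d)$ with*

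*(a) $O\big((L/d+h+\log L)\log L\big)$ iterations;*

*(b) $O(L/\log d)$ iterations, provided that $d\ge\log^2L$.*

*The constants are absolute. For fixed $\mathbb P$, with constants depending on $\mathbb P$, the weight length can also be made $O(1+L\log L/d^2)$ in both cases.*

Table 1 lists some choices of $d$.

| construction | width | iterations | weight length |
|---|---|---|---|
| Luo et al. (2022) | $\le L$ | $L$ | $1$ |
| Theorem 1 | $O(1)$ | $O(n)$ | $O(n)$ |
| Theorem 1 | $O(\sqrt n)$ | $O(\sqrt n)$ | $O(1)$ |
| Theorem 1 | $O(n/\log n)$ | $O(\log n)$ | $O(1)$ |
| Theorem 2(b) | $O(\sqrt{L\log L})$ | $O(L/\log L)$ | $O(1)$ |
| Theorem 2(a), if $h\le\sqrt{L/\log L}$ | $O(\sqrt{L\log L})$ | $O(\sqrt{L\log L})$ | $O(1)$ |

Table 1: Exact simulations over a fixed set of propositions.

In the next theorem, a formula *requires* a bound if every classifier simulating it satisfies that bound. Except in (c), the weights may be arbitrary reals.

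**Theorem 3.**

*(a) The formula $\bigwedge_{i=1}^r\neg(p_i\wedge q_i)$, for which $n=L=5r-1$, requires $dT=\Omega(n)$. If $\mathbf C$ is strictly lower triangular on the hidden features and $T\ge d$, it requires $d=\Omega(n)$.*

*(b) Over two propositions, there are arbitrarily large formulae with $h=O(\log L)$ and $n=O(L\log L)$ that require $dT=\Omega(L/\log^2L)$, and hence $dT=\Omega(n/\log^3n)$.*

*(c) Fix a nonempty $\mathbb P$. For all large $n$, some formula of size at most $n$ requires $d^2w+\log T=\Omega(n)$. For all large $L$, some formula with at most $L$ sub-formulae requires $d^2w+\log T=\Omega(L\log L)$.*

*(d) If a classifier over $\{p\}$ simulates $\mathsf X^{L-1}p$ and each hidden feature takes at most $V$ values, then $d\log V\ge L-1$.*

Combining the three theorems gives matching bounds.

**Corollary 1.** *There is a constant $c$ such that, for $c\le d\le n/\log n$, the worst-case number of iterations needed at width $d$ by formulae of size at most $n$ is $\Theta(n/d)$. Here the propositions and the weights are unrestricted.*

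*For fixed nonempty $\mathbb P$ and a sufficiently large constant weight length, the worst-case minimum width is $\Theta(\sqrt n)$ in terms of size and $\Theta(\sqrt{L\log L})$ in terms of sub-formulae. This holds among classifiers with $2^{o(n)}$ and $2^{o(L)}$ iterations, respectively.*

Intuitively, Theorem 3(a) and (d) explain why the earlier construction has linear width. Boolean features force it, and so does a triangular matrix iterated to convergence. The next section proves Theorems 1 and 2, and the following one proves Theorem 3.

## Stack-based Simulation Approach

We first show that a classifier can run a parallel program on stacks. We then give programs that evaluate (1).

### Converting Stack Programs to GNNs

**Definition 3.** A *stack program* has finitely many stacks of bits, a list of $K$ instructions in $\{0,1\}^u$, and a *control circuit* made of NOT gates and unbounded fan-in AND and OR gates. Its *breadth* is $u$ plus the number of stacks and gates.

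In one *step*, the circuit reads the next instruction, the current state and the top bit of each stack. For each stack it decides whether to pop, whether to push afterwards, and which bit to push. An empty stack reads as $0$, and popping it has no effect.

The program runs its $K$ steps at each of the states $s_\ell,\dots,s_0$. The stacks start empty and keep their contents between states. The exception is an *input stack*, which is reset at each state to the truth values of a fixed list of propositions. The output is the final top bit of a designated stack.

A *register* is a stack used to hold one bit. To *pour* a segment is to move it bit by bit to another stack, which reverses its order.

**Lemma 1.** *Consider a stack program of breadth at most $d$ whose control circuit has constant depth. A classifier of width $O(d)$ with $O(K)$ iterations has the same output on every trace. If there are no input stacks, its weight length is $O(1+Ku/d^2)$.*

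*Proof.* We build a feedforward $\sigma$-network for one step and then close it into a loop.

*Basic operations.* On bits, NOT is $\sigma(1-a)$ and OR is $\sigma(\sum_ja_j)$. AND follows by De Morgan's law. For a bit $a$ and $z\in[0,1]$ we have $az=\sigma(z+a-1)$, so a bit can select between two numbers in $[0,1]$.

Following Siegelmann and Sontag (1995), code a stack $a_1\cdots a_m$, with top $a_1$, by

$$z=\sum_{j=1}^m(2a_j+1)4^{-j}.$$

The code is $0$ for the empty stack. It lies in $[\frac14,\frac12)$ if $a_1=0$, and in $[\frac34,1)$ if $a_1=1$. Thus $\sigma(4z)$ tests nonemptiness, and

$$\mathrm{top}(z)=\sigma(4z-2),\quad \mathrm{pop}(z)=\sigma(4z-2\,\mathrm{top}(z)-1),\quad \mathrm{push}(z,a)=\sigma\Big(\frac{z+2a+1}{4}\Big).$$

*Fetching instructions.* Let $g=\lfloor d/u\rfloor\ge d/(2u)$. Cut the instruction list into *lines* of $g$ instructions, each padded to $d$ bits. Group the lines into pages $0,\dots,d-1$ of

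$$\lambda=\big\lceil\lceil K/g\rceil/d\big\rceil=O(1+Ku/d^2)$$

lines each, again with padding. Let $c_{ij}$ code the stack of the $j$-th bits of the lines of page $i$, with the first line on top.

Keep stack codes $z_1,\dots,z_d$, a page counter modulo $d$, and a position counter modulo $g$. A counter is stored as one indicator bit for each nonzero value, and the indicator of zero is their NOR. All these variables start at $0$. A fetch proceeds as follows.

1. If $z_1$ is empty, set each $z_j$ to $\sum_i c_{ij}[\text{page}=i]$ and increment the page counter.
2. The top bits of $z_1,\dots,z_d$ form the current line. Select its instruction with the position counter.
3. Increment the position counter. If it returns to zero, pop every $z_j$.

This takes $O(d)$ nodes and constant depth, and successive fetches produce the instructions in order.

*One step.* Add a variable for the code of each program stack, one for the output bit, and a flag. The flag starts at $0$, and every step sets it to $1$. When the flag is $0$, the step takes the stack codes from $\mathbf x^{(T)}_{i+1}$. For an input stack it uses instead the code of the prescribed list, which is an affine function of the current state.

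The step then fetches an instruction, evaluates the control circuit, and updates the stacks and the output bit. Altogether this is a $\sigma$-network with $O(d)$ nodes and constant depth $c$.

*Closing the loop.* Since $\sigma(z)=z$ on $[0,1]$, we can insert copy nodes to arrange the network in layers $1,\dots,c$, with the updated variables in layer $c$. Make every node a hidden feature, with the output bit last, and let layer $1$ read the variables from layer $c$. The current state and $\mathbf x^{(T)}_{i+1}$ do not change during the iterations, so every layer can read them directly.

Suppose that at iteration $cj$, layer $c$ holds the variables after $j$ steps. This is true for $j=0$. Then for $a=1,\dots,c$, layer $a$ holds its correct values for step $j+1$ at iteration $cj+a$. Hence $T=cK$ iterations perform the $K$ steps. The final contents of the other layers are irrelevant, because $\mathbf A$ reads only layer $c$. At $s_\ell$, the zero vector supplies empty stacks.

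Apart from those used for input stacks, all weights come from a fixed finite set of dyadic numbers or are among the $c_{ij}$. The latter have $2\lambda$ binary places. ∎

Our programs have breadth $O(d)$, and we apply Lemma 1 with the larger of $d$ and the breadth. They are built from *units*, each with a constant number of stacks, gates and instruction bits.

A unit reads propositions in an order fixed in advance. For fixed $\mathbb P$, its instruction simply names the proposition. For arbitrary $\mathbb P$, it pops the value from its own input stack. These two options give the two versions of Theorems 1 and 2.

### Evaluating Syntax Trees

We need the following form of tree contraction.

**Lemma 2.** *Fix a rooted tree with $N$ nodes and at most two children per node. Suppose each node is given a truth table expressing its value in terms of its children's values. A circuit of fan-in two, size $O(N)$ and depth $O(1+\log N)$ computes the values of all nodes from the tables.*

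*Proof.* The case $N=1$ is immediate. For $N\ge2$, at most $(N-1)/2$ nodes have two children, so at least $N/4$ non-root nodes have at most one. Consider the edges joining these nodes to their parents. An edge meets at most four others, so we can choose at least $N/20$ of them that are pairwise disjoint.

Contract the chosen edges. A merged node has at most two children, and $O(1)$ gates compute its table from the two old tables. Recursion gives the value of every node except the lower ends of the chosen edges. By disjointness, the child of a lower end is not itself a lower end, so $O(1)$ further gates recover each missing value.

Each level of the recursion has constant depth and linear size, and it shrinks the tree by a constant factor. ∎

*Proof of Theorem 1.* We first cut the syntax tree into small pieces. Let $m=\lceil n/d\rceil$. While at least $m$ nodes remain, choose a lowest node whose remaining subtree has at least $m$ nodes, mark it, and remove that subtree. Each removed subtree has fewer than $2m$ nodes, and there are at most $d$ of them.

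In the original tree, also mark the root and the lowest common ancestor of every pair of marked nodes. The marked set is now closed under lowest common ancestors and has at most $2d+2$ elements.

The *piece* of a marked node $v$ consists of the nodes whose nearest marked ancestor, possibly the node itself, is $v$. It has fewer than $2m$ nodes. Its *holes* are the marked children of its nodes. If two holes lay in the subtree of the same child of $v$, their lowest common ancestor would be a second marked node in the piece. Hence a piece has at most two holes.

Give each piece a unit with a memory stack, a scratch stack, an operand stack and some registers. The memory stack holds one bit for each temporal node of the piece, in postorder from the top. This bit is $v'_\psi$ for a node $\mathsf X\psi$, and $v'_{\psi\mathsf U\chi}$ for a node $\psi\mathsf U\chi$. At $s_\ell$, the empty stack supplies the required zeros.

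Given values for the holes, a *pass* evaluates the piece in postorder on the operand stack. At a temporal node it pops the memory bit, applies (1), and pushes one bit on the scratch stack. In a *trial pass* this is the bit just popped. In a *final pass* it is the corresponding unprimed value. The pass ends by moving the result to a register and pouring the scratch stack back onto the memory stack, which restores the order. It takes $O(m)$ steps, each chosen from a fixed finite set of actions.

At each state, the program does the following.

1. All units run trial passes in parallel, one for each of the at most four assignments to their holes. They keep the resulting truth tables in registers.
2. The circuit of Lemma 2, for the tree of pieces, computes the values of all marked nodes. Each gate has a register that is recomputed in every step from the registers of its inputs. All values are therefore correct after $O(\log n)$ steps.
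3. All units run a final pass with the true values of their holes.

The piece containing the root now holds $v_\phi$, and the memory stacks are correct for the preceding state. The breadth is $O(d)$, and $K=O(n/d+\log d)$, since there are $O(d)$ pieces. As $u=O(d)$, we have $Ku/d^2=O(1+n/d^2)$. Lemma 1 completes the proof. ∎

Every stack in this construction has height $O(n/d)$. The classifier therefore stays correct if its features are rounded to $O(n/d)$ binary places after every iteration. This precision matches Theorem 3(d).

### Evaluating Shared Sub-formulae

The semantics defines a circuit $\Gamma$ for one state. Its sources are propositions, constants, and a *read node* supplying $v'_\psi$ for each sub-formula $\psi$. It also has a *write node* receiving each $v_\psi$. We call the remaining nodes *inner*. By (1), $\Gamma$ has $O(L)$ nodes, fan-in at most two and depth $O(h)$.

The difficulty is to deliver each value to the nodes that use it. We prepare three lemmas, of which the first and third are known.

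**Lemma 3.** *By adding copy nodes, $\Gamma$ can be given fan-out at most two, with $O(L)$ nodes and depth $H=O(h+\log L)$.*

*Proof.* Let $\rho(v)$ count the paths from $v$ to nodes without outgoing edges. The fan-in bound gives $1\le\rho(v)\le L\,2^{O(h)}$.

If the edges leaving $v$ lead to $v_1,\dots,v_r$ with $r\ge2$, then $\sum_i\rho(v_i)=\rho(v)$. By Kraft's inequality, there is a binary tree with $r$ leaves whose $i$-th leaf has depth at most $\lceil\log(\rho(v)/\rho(v_i))\rceil$. After suppressing nodes with one child, it has $r-1$ internal nodes. Use this tree to distribute the value of $v$.

An old edge $(v,v_i)$ becomes a path of length at most $1+\log(\rho(v)/\rho(v_i))$. The logarithms telescope along any path, which gives the depth bound. ∎

**Lemma 4.** *Let $B$ be a power of two. In each of $B$ rounds, a unit receives at most one bit and must return at most one bit. Each received bit is due in a later round, according to a schedule fixed in advance. Four stacks and $O(B\log B)$ additional steps suffice. The number of additional steps after each round can be made independent of the schedule.*

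*Proof.* Use stacks In and Out and two scratch stacks. Call a segment *sorted* if its bits are ordered by due round, with the earliest on top. We define a procedure for each dyadic interval $I$ of rounds, with the following specification.

- On entry, the bits received before $I$ and due in $I$ form a sorted top segment of In.
- The procedure removes this segment and returns every bit due in $I$ on time.
- It adds the bits received in $I$ and due after $I$ as a sorted top segment of Out, and changes nothing else.

For a single round, pop In and push on Out as required.

Otherwise let $I_1,I_2$ be the halves of $I$. Run the procedure for $I_1$, whose entry condition holds because the segment is sorted. The bits received before $I_2$ and due in $I_2$ now form two sorted segments, one on top of In and one on top of Out. Merge them onto a scratch stack, always moving the bit that is due first. Pour the result onto In and run the procedure for $I_2$.

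The top of Out now consists of two sorted segments, one from each half. Move the upper one to a scratch stack by way of the other scratch stack, which preserves its order. Merge the two segments onto the free scratch stack and pour the result onto Out.

Every segment has at most $|I|$ bits. All comparisons concern due rounds, so all moves can be written into the instructions. Pad each of the two merging phases to a fixed multiple of $|I|$ steps. Summing over the dyadic intervals gives $O(B\log B)$. For the whole interval the entry condition is vacuous, and the stacks end empty. ∎

**Lemma 5.** *Let $k=2^\kappa\ge2$. A fixed constant-depth control circuit with $O(k)$ gates and instruction bits can apply any permutation to $k$ registers in $O(\kappa)$ steps.*

*Proof.* Index the registers by $\{0,1\}^\kappa$. By Beneš (1965), every permutation of this set is a product of stages on coordinates $1,2,\dots,\kappa,\dots,2,1$. A stage on coordinate $j$ exchanges some of the pairs that differ only in that coordinate.

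Provide three operations: rotate the coordinates left, rotate them right, and exchange selected pairs differing in the first coordinate. Each stage then takes one exchange, with one rotation between consecutive stages. The rotations cancel at the end. ∎

*Proof of Theorem 2.* Apply Lemma 3, and let $k=O(d)$ be a power of two chosen below. We divide the nodes into a sequence of $B$ *batches* of at most $k$ nodes, so that no edge leads to an earlier batch. The nodes of a batch occupy distinct *slots* among $1,\dots,k$, in topological order.

*Memory between states.* Split the sub-formulae into groups $G_1,\dots,G_r$ of size at most $k$, where $r=\lceil L/k\rceil$. Arrange the batches in this order:

1. the read nodes of $G_1,\dots,G_r$, one group per batch;
2. the other sources;
3. the inner nodes;
4. the write nodes of $G_r,\dots,G_1$, one group per batch.

Append empty batches to make $B$ a power of two. Give the read and write nodes of a sub-formula the same slot. Each slot has a memory stack, which its read nodes pop and its write nodes push. Since writing uses the reverse order, each read node obtains the value written at the successor state, or $0$ at $s_\ell$. The write node of $\phi$ also sets the output register.

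*Routing within a state.* Form a bipartite multigraph with a left and a right vertex for each batch. Each edge of $\Gamma$ between different batches joins the left vertex of its origin to the right vertex of its destination. The maximum degree is at most $2k$.

By König's theorem (1916), a bipartite multigraph of maximum degree $\Delta$ has a proper edge colouring with $\Delta$ colours. We can therefore use $2k$ colours so that each batch sends at most one bit and receives at most one bit of each colour.

Give colour $c$ a unit from Lemma 4 and a register $R_c$. Slot $j$ works on $R_{2j-1}$ and $R_{2j}$. Each batch is processed in one round of five phases.

1. Each colour unit places the bit now due, if any, in its register.
2. A permutation moves these bits to the registers of the slots that need them.
3. The nodes are evaluated, and each value is written to both registers of its slot.
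4. For each edge of colour $c$ leaving the batch, a permutation moves one copy of its value to $R_c$.
5. The colour units take these bits.

The moves in phases 2 and 4 are injective partial maps, because fan-in and fan-out are at most two and the colouring is proper. They extend to permutations, so Lemma 5 applies. By Lemma 4, the colour units run in lockstep.

We will ensure that $B=O(L/k)$, and that phase 3 takes $O(\log L)$ steps with $O(k)$ instruction bits and $O(d)$ gates of constant depth. The program then has breadth $O(d)$, with

$$K=O\big((L/k)\log L\big),\qquad Ku=O(L\log L).\tag{2}$$

Lemma 1 gives the stated width and weight length. It remains to choose $k$ and the inner batches.

*Part (a).* Let $k$ be the largest power of two not exceeding $\max(1,\min(d,L/H))$. Group the inner nodes by the length of the longest path reaching them, and cut each group into batches. If $k>1$, then $H\le L/k$, so $B=O(L/k+H)=O(L/k)$. If $k=1$, then $B=O(L)$ directly.

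No edge lies inside a batch, so phase 3 takes $O(1)$ steps with $O(k)$ gates and instruction bits. Since $L/k\le2(L/d+H)$, equation (2) gives (a).

*Part (b).* Let $g=\lceil\frac12\log d\rceil$, and let $k$ be the least power of two with $k\ge g\log L$. Since $\log L\le\sqrt d$, we have $k=O(\sqrt d\log d)=O(d)$. Cut a topological order of the inner nodes into batches of $k$ nodes. Then $B=O(L/k+1)=O(L/k)$.

Batches of sources and write nodes are handled as in (a). In an inner batch we evaluate $g$ consecutive slots per step, so $\lceil k/g\rceil=O(\log L)$ steps suffice. An incomplete group is filled with dummy constants that are not written.

For each of the $g$ nodes, the instruction gives its slot, its operation and the location of each operand. An operand is either another of these $g$ nodes or already in a register. The register belongs to the node's own slot if the operand comes from an earlier batch, and to the operand's slot otherwise. The instruction has $O(g\log k)=O(k)$ bits.

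The control circuit selects the required registers with $O(gk)$ gates. For each of the $2^g$ assignments of values to the $g$ nodes, it checks with $O(g^2)$ gates that every node agrees with its operands. By acyclicity, exactly one assignment passes. The circuit selects it and writes it back with $O(g2^g+gk)$ gates. The depth is constant, and the number of gates is

$$O(gk+g^22^g)=O(\sqrt d\log^2d)=O(d).$$

Equation (2) gives $K=O(L/g)=O(L/\log d)$. ∎

## Lower Bounds

### Bounding Width Times Iterations

Set $\theta=0.55$ and $\gamma=2/(1-2^{1-2\theta})$.

**Lemma 6.** *Let $R=X\times Y$ be finite, and let $\alpha:X\to\mathbb R$ and $\beta:Y\to\mathbb R$. Then $R$ has a partition into rectangles $R_j$, on each of which the truth value of $\alpha(x)+\beta(y)\ge0$ is constant, such that $\sum_j|R_j|^\theta\le\gamma|R|^\theta$.*

*Proof.* We use induction on $|X|$, the empty case being trivial. Sort $X$ by $\alpha$ and take a median $x^*$. The sets $X_0$ and $X_1$ before and after it each have at most $|X|/2$ elements. Let $Y_1=\{y:\alpha(x^*)+\beta(y)\ge0\}$ and $Y_0=Y\setminus Y_1$.

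The inequality holds on $(X_1\cup\{x^*\})\times Y_1$ and fails on $(X_0\cup\{x^*\})\times Y_0$. These two rectangles contribute at most $2|R|^\theta$.

The remaining rectangles $X_0\times Y_1$ and $X_1\times Y_0$ have total size at most $|R|/2$. By induction and concavity, their partitions contribute at most $2\gamma(|R|/4)^\theta$. Finally, $2+2^{1-2\theta}\gamma=\gamma$. ∎

*Proof of Theorem 3(a).* Consider traces with one state. Write the state as $(x,y)\in\{0,1\}^r\times\{0,1\}^r$, listing the values of the $p_i$ and of the $q_i$.

Go through the $dT$ evaluations of hidden features in order. We maintain a partition into rectangles, on each of which all values computed so far are affine in $(x,y)$. On such a rectangle, the next argument $z$ of $\sigma$ has the form $\alpha(x)+\beta(y)$. Apply Lemma 6 to $z\ge0$ and then to $z-1\ge0$. On each resulting rectangle, $\sigma(z)$ is affine and the truth value of $\sigma(z)=1$ is constant.

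In the final partition, acceptance is constant on each rectangle, and $\sum_R|R|^\theta\le\gamma^{2dT}4^{\theta r}$. If $X\times Y$ is accepted, no coordinate equals $1$ both in a member of $X$ and in a member of $Y$. Hence $|X\times Y|\le2^r$. Exactly $3^r$ states are accepted, so

$$3^r\le2^{(1-\theta)r}\sum_R|R|^\theta\le\gamma^{2dT}\,2^{1.55r}.$$

Since $\log3>1.58$, we obtain $dT=\Omega(r)$.

In the triangular case, the $j$-th hidden feature is constant from iteration $j$ onwards. For $T\ge d$, its final value is thus $\sigma$ of an affine function of the state and the final values of the earlier features. The same argument applies to these $d$ evaluations and gives $d=\Omega(r)$. ∎

For a nonempty word $a=a_1\cdots a_m$ of bits, define $\mathrm{pat}(a)$ by $\mathrm{pat}(1)=p$, $\mathrm{pat}(0)=\neg p$, and

$$\mathrm{pat}(a_1\cdots a_m)=\mathrm{pat}(a_1)\wedge\mathsf X\,\mathrm{pat}(a_2\cdots a_m)\qquad(m\ge2).$$

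It says that the values of $p$, starting at the current position, spell $a$.

*Proof of Theorem 3(b).* Let $N=2^m$, and take the balanced disjunction

$$\phi=\bigvee_{a\in\{0,1\}^m}\Big(\mathrm{pat}(a)\wedge\big(\top\,\mathsf U\,(q\wedge\mathrm{pat}(a))\big)\Big).$$

There are fewer than $2N$ words of length at most $m$, so $L=\Theta(N)$. Also $n=O(mN)$ and $h=O(m)$.

For $S\subseteq\{0,1\}^m$, let the trace $\tau_S$ consist of the state $\emptyset$ followed by the words of $S$. The words are spelled by $p$, and $q$ marks their first letters. Prepend $m$ states that spell $a$ with $q$ false. The resulting trace satisfies $\phi$ exactly when $a\in S$.

The final vector on $\tau_S$ is $(\mathbf 0,\mathbf y_S)$ for some $\mathbf y_S\in\mathbb R^d$. Regard the $N$ runs on the prefixes as functions of an arbitrary $\mathbf y\in\mathbb R^d$ in place of $\mathbf y_S$. Each run has $mT$ iterations.

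We use the standard bound for hyperplane arrangements: $M\ge d$ affine inequalities $f_i(\mathbf y)\ge0$ on $\mathbb R^d$ have at most $\sum_{j\le d}\binom Mj\le(eM/d)^d$ patterns of truth values.

Maintain a partition of $\mathbb R^d$ such that, on each part, all features computed so far in all runs are affine in $\mathbf y$. The next iteration compares $dN$ affine functions with $0$ and with $1$. It therefore splits each part into at most $(2eN)^d$ parts.

At the end, all $N$ verdicts are constant on each part, so the points $\mathbf y_S$ lie in distinct parts. Thus $2^N\le(2eN)^{dmT}$, which gives $dT\ge N/(m(m+3))$. ∎

### Bounding Weight Length and Precision

*Proof of Theorem 3(c).* For fixed $\mathbb P$, a classifier has $O(d^2)$ parameters. Hence only $2^{O(z)}$ classifiers satisfy $d^2w+\log T\le z$. Inequivalent formulae need different classifiers.

The $2^m$ formulae $\mathrm{pat}(a)$ with $a\in\{0,1\}^m$ are pairwise inequivalent and have size at most $4m$. This gives the first bound.

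For a permutation $\tau$ of $\{1,\dots,m\}$, the formula

$$\bigvee_{i=1}^m\big(\mathsf X^ip\wedge\mathsf X^{m+\tau(i)}p\big)$$

has $O(m)$ sub-formulae. For $1\le i,j\le m$, consider the trace of length $2m+1$ in which $p$ holds exactly at positions $i$ and $m+j$. It satisfies the formula if and only if $\tau(i)=j$. These $m!$ formulae are therefore pairwise inequivalent, which gives the second bound. ∎

*Proof of Theorem 3(d).* Suppose two traces of length $L$ differ at position $j$. After the same $L-1-j$ states are prepended to both, exactly one satisfies $\mathsf X^{L-1}p$. The $2^L$ traces of length $L$ therefore have distinct final vectors. There are at most $2V^d$ such vectors, so $d\log V\ge L-1$. ∎

## Conclusions and Future Work

Exact GNN simulation of LTL_f does not need a feature for each sub-formula. For widths from a constant up to $n/\log n$, the worst-case product of width and iterations is $\Theta(n)$ when the propositions are unrestricted. With fixed propositions, constant weight length and subexponentially many iterations, the worst-case optimal width is $\Theta(\sqrt n)$ in terms of size and $\Theta(\sqrt{L\log L})$ in terms of sub-formulae.

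Two gaps remain. Over a fixed set of propositions, our bounds on the product differ by a polylogarithmic factor. For shared sub-formulae, we do not know whether the factor $\log L$ and the dependence on local depth in Theorem 2(a) are necessary.
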